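# Testing for Neglected Nonlinearity with Polynomial and Dummy Regressors: A Hierarchy of No-Zero Conditions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Artificial neural networks, quasi-likelihood ratio test, twofold identification, rank condition, order of contact, weighted bootstrap

## Abstract

The null distribution theory of Cho, Ishida, and White for the neural network quasi-likelihood ratio (QLR) test uses a rank condition that fails whenever the regressors include a dummy, or a variable and its square. We determine the cost of removing this condition. We treat analytic activations that have at most linear growth and polynomially bounded derivatives, and whose graph contains no polynomial curve.

Let $N_d$ be the highest order of contact, at the hidden unit's bias, between that graph and a polynomial curve of degree at most $d$, and let $\theta=\sup_d N_d/d$. Suppose that only zero input weights make the hidden unit affine. For stationary ergodic data with martingale difference errors, the Gaussian process limit and a weighted bootstrap are then valid under a joint moment condition of any order $p>2\theta$. For every $p<2\theta$, the statistic diverges under the null in some polynomial regression with $p$ moments.

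The usual no-zero condition is thus the first of the conditions $N_d\le 2d$, $d=1,2,\ldots$. No finite number of them ensures $\theta<\infty$, yet they hold simultaneously for all but countably many biases. For the logistic activation, $2\theta$ is four at every nonzero algebraic bias and six at zero bias. If affine hidden units with a bounded index are admitted, as dummies require, the logistic critical exponent is six at every bias.

## 1 Introduction

A convenient way to check a linear regression is to add a hidden unit of an artificial neural network (ANN) and ask whether the fit improves (Bierens (1990), Lee, White, and Granger (1993), Hansen (1996)). The unit $\lambda\Psi(\mathbf X_t'\boldsymbol\delta)$ is redundant both when $\lambda=0$ and when $\boldsymbol\delta=\mathbf 0$. Cho, Ishida, and White (2011, CIW hereafter) call this the twofold identification problem. Using a quartic expansion at $\boldsymbol\delta=\mathbf 0$, they show that the QLR statistic still converges to the supremum of a squared Gaussian process.

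Their argument uses at least eight moments of the regressors and two non-degeneracy conditions. The *no-zero condition* is $\Psi''(0)\ne0$, which can be arranged by shifting the bias. The *rank condition* requires the constant, the regressors, and all squares and products of regressors to be linearly independent. It fails if the null model contains a dummy, a variable and its square, or two variables and their product. A textbook earnings equation is therefore excluded.

White and Cho (2012) and Cho, Ishida, and White (2014) use sixth-order expansions to handle $\Psi''(0)=0$. Cho and Phillips (2018) test polynomial nulls with power transforms in place of hidden units, and Amengual, Bei, and Sentana (2025) develop higher-order tests for singular information matrices. The general theories of Liu and Shao (2003) and Tuvaandorj (2026) assume that the normalized scores form a Donsker class, which is the property in doubt here. To our knowledge, what the ANN test requires once the rank condition is dropped has not been determined.

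No expansion of fixed order can answer this question. With regressors $(W_t,\ldots,W_t^d)$, the null model absorbs the Taylor polynomial of degree $d$ of $\Psi(\epsilon W_t)$, so the quasi-likelihood must be expanded to order at least $2d+2$. We show that the worst case over all numbers and distributions of regressors is nevertheless governed by one geometric property of $\Psi$: how closely polynomial curves can follow its graph. The resulting critical moment exponent can be infinite even when $\Psi''(0)\neq0$. When only $\boldsymbol\delta=\mathbf 0$ gives an affine unit, however, almost every bias shift brings the exponent down to four, its smallest possible value.

We borrow three ideas. Factoring scores by resolution of singularities is due to Watanabe (2009). He assumes a complex extension in the parameters on a neighborhood independent of the data, which the logistic unit with unbounded regressors does not have. Our main technical step is a sharp growth bound that replaces this assumption. The mechanism for divergence is that of Hartigan (1985) and Fukumizu (2003). The benchmark contact order $2d$ comes from geometric Hermite interpolation (Rababah (1993), Höllig and Koch (1996)).

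Section 2 gives the limit theorem, the matching lower bound, and the effect of the bias. Section 3 works through a quadratic regression and two counterexamples. Section 4 concludes, and the Appendix contains the proofs.

## 2 The DGP, the Network, and the Contact Exponent

We label our assumptions B1 to B4 to distinguish them from CIW's A1 to A8. Write $\mathbf Z_t:=(1,\mathbf X_t')'$, with $\mathbf X_t\in\mathbb R^k$. The null of linearity holds throughout.

**Assumption B1 (DGP):** *$\{(U_t,\mathbf X_t)\}$ is strictly stationary and ergodic, $Y_t=\alpha^*+\mathbf X_t'\boldsymbol\beta^*+U_t$, and $E[U_t\mid\mathbf X_t,U_{t-1},\mathbf X_{t-1},\ldots]=0$. Also, $\sigma_*^2:=E[U_t^2]\in(0,\infty)$, and $E[\mathbf Z_t\mathbf Z_t']$ is finite and nonsingular.*

Lagged dependent variables are allowed, and no mixing rate is needed.

**Assumption B2 (Model):** *$\boldsymbol\Delta\subset\mathbb R^k$ is compact, with $\mathbf 0\in\operatorname{int}(\boldsymbol\Delta)$. The function $\Psi$ is real analytic on $\mathbb R$, $|\Psi(z)|\le C(1+|z|)$, and each derivative of $\Psi$ grows at most polynomially. There is no nonconstant real polynomial $P$ for which $\Psi\circ P$ is a polynomial.*

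The last requirement holds if $\Psi$ is bounded and nonconstant, or if it is not algebraic. B2 covers the logistic and normal CDFs, their antiderivatives, arctan, and sine. It omits $\exp$, which needs exponential moments even at a fixed $\boldsymbol\delta$.

Let $\mathbf M$ be the residual-making matrix for regression on $\mathbf Z_t$. Put $\hat{\mathbf U}:=\mathbf{MY}$, $\hat\sigma_n^2:=\hat{\mathbf U}'\hat{\mathbf U}/n$, and $\boldsymbol\Psi(\boldsymbol\delta):=[\Psi(\mathbf X_t'\boldsymbol\delta)]_{t\le n}$. As in CIW's eq. (5), we concentrate out the output weights without restriction:

$$
QLR_n:=\sup_{\boldsymbol\delta\in\boldsymbol\Delta}\frac{\{\boldsymbol\Psi(\boldsymbol\delta)'\mathbf{MY}\}^2}{\hat\sigma_n^2\,\boldsymbol\Psi(\boldsymbol\delta)'\mathbf M\boldsymbol\Psi(\boldsymbol\delta)},\qquad 0/0:=0.\tag{1}
$$

The ratio degenerates on the set

$$
\mathcal N:=\{\boldsymbol\delta\in\mathbb R^k:\Psi(\mathbf X_t'\boldsymbol\delta)\text{ is a.s. an affine function of }\mathbf X_t\}.
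$$

**Assumption B3 (Affine Units):** *Either (i) $\mathcal N\cap\boldsymbol\Delta=\{\mathbf 0\}$; or (ii) $\mathcal N\ne\mathbb R^k$, and $\mathbf X_t'\boldsymbol\delta$ is a bounded random variable for each $\boldsymbol\delta\in\mathcal N$.*

CIW's A6, which they already need for the null $\lambda=0$, implies B3(i). We impose neither their rank conditions A6\* and A6\*\* nor their no-zero condition A7.

B3 accommodates the usual constructed regressors. Suppose that $\mathbf X_t$ is a polynomial function of a vector with a Lebesgue density. By analyticity and B2, $\boldsymbol\delta\in\mathcal N$ forces $\mathbf X_t'\boldsymbol\delta$ to be constant, so B3(i) holds. If dummies also enter and the density exists conditionally on them, then $\mathbf X_t'\boldsymbol\delta$ is constant in each cell. This gives B3(ii), unless the statistic is identically zero.

### 2.1 Contact and the Growth of the Scores

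Let $\operatorname{ord}f$ denote the order of vanishing of $f$ at zero. For $b\in\mathbb R$, define

$$
N_d(b):=\sup\operatorname{ord}(\Psi\circ P-Q),\qquad\theta(b):=\sup_{d\ge1}\frac{N_d(b)}d,\qquad\bar\theta:=\sup_{b\in\mathbb R}\theta(b).\tag{2}
$$

The first supremum is over real polynomials $P$ and $Q$ of degree at most $d$, with $P$ nonconstant and $P(0)=b$. Thus $N_d(b)$ measures the contact of the curves $z\mapsto(P(z),Q(z))$ with the graph of $\Psi$. We call $\theta(b)$ the *contact exponent*.

The tangent line gives $\theta(b)\ge2$. Shifting the bias, that is, replacing $\Psi$ by $\Psi(b+\cdot)$, replaces $\theta(0)$ by $\theta(b)$ and leaves $\bar\theta$ unchanged. We set

$$
\theta_*:=\theta(0)\ \text{ under B3(i)},\qquad\theta_*:=\bar\theta\ \text{ under B3(ii)}.
$$

Our first lemma converts a bound on contact into a bound on coefficients.

**Lemma 1.** *Given B2, let $N\ge1$, let $B\subset\mathbb R$ be nonempty and compact, and let $\sup_{b\in B}\theta(b)\le\theta<\infty$. There is a constant $C$ with the following property. Suppose that real power series $P=\sum p_jz^j$ and $Q=\sum q_jz^j$ satisfy $p_0\in B$, $\operatorname{ord}(\Psi\circ P-Q)\ge N$, and $|p_j|+|q_j|\le R$ for $1\le j<N$, where $R\ge1$. Then*

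$$
|p_j|+|q_j|\le CR^{\theta j/N},\qquad0\le j<N.
$$

The next lemma takes the place of the quartic expansion. Let $S$ be the support of $\mathbf X_t$, let $I:=[-1,1]^k$, and write $u^\kappa:=\prod_iu_i^{\kappa_i}$.

**Lemma 2.** *Given B1, B2, and $\mathcal N\ne\mathbb R^k$, there are finitely many analytic maps $\pi:I\to\mathbb R^k$ whose images cover $\boldsymbol\Delta$. Each has a factorization*

$$
\Psi(x'\pi(u))=\ell(u,x)+u^\kappa a(u,x),\qquad u\in I,\ x\in S,\tag{3}
$$

*where $\kappa$ is a multi-index and $\ell$ is affine in $x$, such that:*

*(i) $a$ is continuous, $a(u,\cdot)$ is not affine on $S$ for any $u\in I$, and $|a|+\|\nabla_ua\|\le C(1+\|x\|)^K$ for some finite $C$ and $K$;*

*(ii) if B3 also holds and $\theta_*<\infty$, the maps can be chosen so that $|a(u,x)|\le C(1+\|x\|)^{\theta_*}$.*

The monomial $u^\kappa$ cancels from (1). Its degree depends on the DGP and can be arbitrarily large, but the exponent in (ii) depends only on the activation.

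### 2.2 Asymptotic Null Distribution of the QLR Statistic

**Assumption B4($p$) (Moments):** $E[(1+U_t^2)(1+\|\mathbf X_t\|)^p]<\infty$.

When $E[U_t^2\mid\mathbf X_t]$ is bounded, this just asks for $p$ moments of the regressors.

For $\boldsymbol\delta\notin\mathcal N$, let $s_t(\boldsymbol\delta)$ be the population residual of $\Psi(\mathbf X_t'\boldsymbol\delta)$ on $\mathbf Z_t$, scaled to unit variance. Let $\mathcal G$ be a separable zero-mean Gaussian process with covariance $E[U_t^2s_t(\boldsymbol\delta)s_t(\widetilde{\boldsymbol\delta})]/\sigma_*^2$.

For critical values we use a version of Hansen's (1996) weighted bootstrap. Draw IID $N(0,1)$ variables $\zeta_t$ independently of the data, and obtain $QLR_n^*$ by replacing $\mathbf Y$ with $[\hat U_t\zeta_t]_{t\le n}$ in the numerator of (1).

**Theorem 1.** *Given B1 to B3 and $\theta_*<\infty$:*

*(i) if B4($p$) holds for some $p>2\theta_*$, then $QLR_n\Rightarrow\sup_{\boldsymbol\delta\in\boldsymbol\Delta\setminus\mathcal N}\mathcal G(\boldsymbol\delta)^2$, and this limit is finite a.s.;*

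*(ii) under the same condition, the conditional law of $QLR_n^*$ converges weakly to this limit, in probability. If also $E[U_t^2\mid\mathbf X_t]>0$ a.s., the bootstrap test has asymptotically exact level;*

*(iii) if the data are IID and $\Psi$ is definable in an o-minimal expansion of the real field, then B4($2\theta_*$) suffices for the conclusion of (i).*

Part (iii) covers the logistic CDF with any bias (Wilkie (1996)). The exponent $2\theta_*$ cannot be lowered for any activation in our class.

**Theorem 2.** *Let $\Psi$ satisfy B2, and let $0<p<2\theta(0)\le\infty$.*

*(i) There is an IID polynomial regression, with $\mathbf X_t=(W_t,\ldots,W_t^k)'$ for some $k$, independent $N(0,1)$ errors, and $\boldsymbol\Delta=[-1,1]^k$, such that B1, B3(i), and B4($p$) hold but $QLR_n\to\infty$ in probability.*

*(ii) If instead $0<p<2\bar\theta$, the same is true with B3(ii) in place of B3(i), for a polynomial regression interacted with a dummy.*

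Define the *critical exponent* as the infimum of those $p$ for which B4($p$) guarantees the conclusion of Theorem 1(i), for every $k$, every $\boldsymbol\Delta$, and every DGP in the class considered. By Theorems 1 and 2, it equals $2\theta(0)$ under B3(i) and $2\bar\theta$ under B3(ii).

### 2.3 The Hierarchy of No-Zero Conditions

Under B3(i), the critical exponent takes its smallest value, four, if and only if

$$
N_d(0)\le2d\qquad\text{for }d=1,2,\ldots.\tag{4}
$$

With $c_j:=\Psi^{(j)}(0)$, the $d$th condition involves only $c_1,\ldots,c_{2d}$. The first is $c_2\ne0$, which is CIW's A7. Given the first, the second is $3c_2c_4\ne5c_3^2$, as Section 3.1 shows.

CIW propose a bias shift to secure the first condition. Almost any shift secures them all.

**Theorem 3.** *Given B2, for each $d$ the set $\{b:N_d(b)>2d\}$ has no accumulation point in $\mathbb R$. Hence $\theta(b)=2$ for all but countably many $b$.*

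The exceptional set depends on neither $k$ nor the DGP. For the logistic CDF we can name admissible biases explicitly.

**Corollary 1.** *Let $\Psi(z)=L(b+z)$, where $L(z):=1/(1+e^{-z})$.*

*(i) Under B3(i), the critical exponent is four if $b$ is a nonzero algebraic number, in particular a nonzero rational. It is six if $b=0$.*

*(ii) Under B3(ii), the critical exponent is six for every $b$.*

A dummy undoes the bias shift because its weight acts as a free bias within its cell, and that weight can move the unit back to the inflection point.

## 3 A Modeling Exercise and Two Counterexamples

### 3.1 A Quadratic Regression

Let $\mathbf X_t=(W_t,W_t^2)'$ and $c_2\ne0$. Along the parabola $\boldsymbol\delta(\epsilon)=(\epsilon,g\epsilon^2)'$, the hidden unit equals an affine function of $\mathbf X_t$ plus

$$
\Big(c_2g+\frac{c_3}6\Big)\epsilon^3W_t^3+\Big(\frac{c_2g^2}2+\frac{c_3g}2+\frac{c_4}{24}\Big)\epsilon^4W_t^4+O(\epsilon^5).
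$$

The cubic term vanishes when $g=-c_3/(6c_2)$, and the quartic coefficient is then $(3c_2c_4-5c_3^2)/(72c_2)$. Up to rescaling its argument, every quadratic $P$ with $P(0)=0$ and $P'(0)\ne0$ has the form $z+gz^2$. If $P'(0)=0$, the contact is at most four. Hence $N_2(0)\le4$ exactly when $3c_2c_4\ne5c_3^2$.

For an explicit failure, take

$$
\Psi(z)=1+\frac{z^2}{1+z^{16}}.
$$

Here $c_2=2$, while $P(z)=z$ and $Q(z)=1+z^2$ have contact of order 18. The proof of Theorem 2 then gives an IID quadratic regression, with Gaussian errors and $E\|\mathbf X_t\|^{17}<\infty$, in which $QLR_n\to\infty$. It satisfies every assumption of CIW except the rank conditions A6\* and A6\*\*.

### 3.2 Two Counterexamples

First, the hierarchy (4) cannot be truncated.

**Proposition 1.** *For every integer $D\ge1$, there is a bounded $\Psi$ that satisfies B2 and the first $D$ conditions in (4), but has $\theta(0)=\infty$.*

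For such an activation, Theorem 2 shows that no finite number of moments suffices for all polynomial regressions.

Second, B3 cannot be omitted, even for the logistic CDF.

**Proposition 2.** *Let $\Psi=L(b+\cdot)$. For every $p<\infty$, there is an IID DGP with independent $N(0,1)$ errors that satisfies B1 and B4($p$), and for which $QLR_n\to\infty$ in probability with $\boldsymbol\Delta=[-1,1]^k$.*

## 4 Conclusion

For activations satisfying B2 and designs satisfying B3, the cost of removing CIW's rank condition is measured exactly by the contact exponent. Their no-zero condition alone places no bound on that cost. Their bias shift, applied generically, minimizes it under B3(i). For the logistic unit, a moment condition of any order above six covers every design allowed by B3, including those with dummies, powers, and interactions.

Two questions remain open. We have settled the boundary case $p=2\theta_*$ only for IID data and definable activations. Also, our lower bounds rule out a finite limit law, but they do not determine whether bootstrap critical values can keep pace with the diverging statistic.

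## Appendix: Proofs

The constant $C$ may change from line to line. It never depends on $x$, $u$, or $n$.

**Proof of Lemma 1:** Since $q_0=\Psi(p_0)$, the case $j=0$ is immediate. For $N\ge2$, put $\rho:=\max_{1\le j<N}(|p_j|+|q_j|)^{1/j}$. It suffices to bound $\rho/R^{\theta/N}$.

Suppose that this ratio tends to infinity along a sequence of admissible $(P,Q,R)$. Discard the terms of degree $N$ and higher, and replace $z$ by $z/\rho$. The contact remains at least $N$, and the new coefficients satisfy $\max_{1\le j<N}(|p_j|+|q_j|)\rho^{-j}=1$. A subsequence therefore converges to real polynomials $P^\circ$ and $Q^\circ$ of degree below $N$, not both constant, with

$$
P^\circ(0)\in B,\qquad\operatorname{ord}(\Psi\circ P^\circ-Q^\circ)\ge N.
$$

If $P^\circ$ were constant, this would force $Q^\circ$ to be constant too. So $P^\circ$ is nonconstant.

For $j\ge N/\theta$, the rescaled coefficients are eventually at most $R\rho^{-N/\theta}$, which tends to zero. The larger of the two degrees, $d$, thus satisfies $d<N/\theta$. This gives $\theta(P^\circ(0))\ge N/d>\theta$, a contradiction. ■

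**Proof of Lemma 2:** We construct a local factorization in (a), prove the growth bound in (b) and (c), and cover $\boldsymbol\Delta$ in (d).

(a) By B1, $S$ contains affinely independent points $\xi_0,\ldots,\xi_k$. Let $w_j$ be the affine functions with $w_j(\xi_i)=1\{i=j\}$, and put

$$
r(\boldsymbol\delta,x):=\Psi(x'\boldsymbol\delta)-\sum_{j=0}^k\Psi(\xi_j'\boldsymbol\delta)w_j(x).
$$

Then $\boldsymbol\delta\in\mathcal N$ if and only if $r(\boldsymbol\delta,\cdot)$ vanishes on $S$.

Fix $\boldsymbol\delta_0\in\boldsymbol\Delta$. The ring of analytic germs at $\boldsymbol\delta_0$ is Noetherian. Hence the ideal generated by $\{r(\cdot,x):x\in S\}$ is generated by finitely many of these germs, say those at $x_1,\ldots,x_m\in S$. The germ $f:=\sum_lr(\cdot,x_l)^2$ is nonzero, since otherwise analytic continuation would give $\mathcal N=\mathbb R^k$.

We use Hironaka's theorem in the following form (Atiyah (1970); Watanabe (2009, theorem 2.3)). There is a proper analytic map $\pi$ from a $k$-dimensional real analytic manifold onto a neighborhood of $\boldsymbol\delta_0$, such that each point of the manifold is the origin of coordinates $u$ in which $f\circ\pi$ is a monomial times a nonvanishing analytic function. If $f(\boldsymbol\delta_0)>0$, the identity map serves.

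Take such coordinates at a point of $\pi^{-1}(\boldsymbol\delta_0)$. Since $f\ge0$, the monomial has the form $u^{2\kappa}$. After rescaling $u$, we may assume that:

- $f(\pi(u))/u^{2\kappa}$ is analytic and positive on $I$;
- $\pi$ and each $\Psi(\xi_j'\pi(\cdot))$ extend holomorphically to a neighborhood of the closed complex polydisc of radius 2;
- $\pi(I)\subset\boldsymbol\Delta$ if $\boldsymbol\delta_0=\mathbf 0$.

Because $|r(\pi(u),x_l)|\le C|u^\kappa|$, each $r(\pi(\cdot),x_l)$ is divisible by $u^\kappa$. By the choice of generators, so is the germ at $u=0$ of $r(\pi(\cdot),x)$, for every $x\in S$. Divisibility means that $\partial_{u_i}^jr(\pi(u),x)$ vanishes on $\{u_i=0\}$ for each $i$ and each $j<\kappa_i$. This property extends to all of $I$ by analytic continuation. We obtain (3), with

$$
a(u,x):=r(\pi(u),x)/u^\kappa,\qquad \ell(u,x):=\sum_j\Psi(\xi_j'\pi(u))w_j(x).
$$

Apply Taylor's formula with integral remainder in each coordinate with $\kappa_i>0$. It writes $a(u,x)$ as an integral of $\partial_u^\kappa[r(\pi(\cdot),x)]$, evaluated at $(v_1u_1,\ldots,v_ku_k)$, against a fixed finite measure on $v\in[0,1]^k$. With B2, this gives the continuity and the polynomial bounds in (i). Moreover, $a(u,\xi_j)=0$ for all $j$, while $\sum_la(u,x_l)^2>0$. So $a(u,\cdot)$ is not affine on $S$.

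(b) Now assume B3, and write $\theta:=\theta_*$. Fix $x\in S$ and put

$$
R:=1+\|x\|,\qquad P(u):=x'\pi(u),\qquad Q(u):=\ell(u,x).
$$

If $\kappa=0$, then $|a|\le CR$ and (ii) holds. Suppose that $\kappa\ne0$. We claim that

$$
|P(u)|+|Q(u)|\le C(1+R^\theta|u^\kappa|)\quad\text{on the closed complex unit polydisc.}\tag{5}
$$

Both $P$ and $Q$ belong to a finite-dimensional space of holomorphic functions that does not depend on $x$. Both are bounded by $CR$ on the polydisc of radius 2.

Fix $i$ with $\kappa_i\ge1$, and let $v$ denote the other coordinates. Write $P=\sum_jp_j(v)u_i^j$ and $Q=\sum_jq_j(v)u_i^j$. If $u\in I$ and $u_i=0$, then $\pi(u)\in\mathcal N$ by (3). We use this to locate $p_0(v)$ for real $v\in[-1,1]^{k-1}$.

- Under B3(i), $\boldsymbol\delta_0=\pi(0)\in\mathcal N\cap\boldsymbol\Delta$ must be $\mathbf 0$. Then $\pi(I)\subset\boldsymbol\Delta$, so $p_0(v)=0$.
- Under B3(ii), $\mathcal N$ lies in the linear space on which $\boldsymbol\delta\mapsto\sup_{x\in S}|x'\boldsymbol\delta|$ is a finite, hence continuous, seminorm. So $|p_0(v)|\le C$.

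In either case $p_0(v)$ lies in a compact set $B$ that is independent of $x$ and satisfies $\sup_{b\in B}\theta(b)\le\theta$.

Lemma 1, with $N=\kappa_i$ and $CR$ in place of $R$, now gives

$$
|p_j(v)|+|q_j(v)|\le CR^{\theta j/\kappa_i},\qquad0\le j<\kappa_i,\tag{6}
$$

for real $v\in[-1,1]^{k-1}$. The functions $p_j$ and $q_j$ lie in a fixed finite-dimensional space. On that space, the supremum over the real cube is a norm by the identity theorem, so it is equivalent to the supremum over the complex polydisc of radius 2. Thus (6) holds on that polydisc too.

For a multi-index $\nu$, let $\mu(\nu):=\min\{1,\min_{i:\kappa_i>0}\nu_i/\kappa_i\}$. The Taylor coefficients of $P$ and $Q$ at zero satisfy

$$
|P_\nu|+|Q_\nu|\le C2^{-|\nu|}R^{\theta\mu(\nu)}.
$$

This follows from Cauchy's estimates, applied to (6) when $\mu(\nu)<1$ and to the bound $CR$ when $\mu(\nu)=1$. On the unit polydisc we also have $|u^\nu|\le|u^\kappa|^{\mu(\nu)}$. Therefore

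$$
|P(u)|+|Q(u)|\le C\sum_\nu2^{-|\nu|}(R^\theta|u^\kappa|)^{\mu(\nu)},
$$

and (5) follows because $0\le\mu(\nu)\le1$.

(c) Let $\Omega:=\{u\in\mathbb C^k:\max_i|u_i|\le1,\ |u^\kappa|\le R^{-\theta}\}$. By (5), $|P|+|Q|\le C$ on $\Omega$. This set is invariant under multiplication by complex scalars of modulus at most one. Schwarz's lemma therefore gives $|P(u)-P(0)|\le C\eta$ on $\eta\Omega$, for $0<\eta<1$.

We have $P(0)\in B$, and $\Psi$ extends to a bounded holomorphic function on a complex neighborhood of $B$. Hence we can fix $\eta$, independently of $x$, so that $\Psi\circ P-Q$ is holomorphic near $\eta\Omega$ and bounded by $C$ on it.

Each point of $\eta\Omega$ lies in a closed polydisc, centered at zero and contained in $\eta\Omega$, whose radii $\rho_i$ satisfy $\rho^\kappa=\eta^{|\kappa|}R^{-\theta}$. The quotient $a=(\Psi\circ P-Q)/u^\kappa$ is holomorphic on this polydisc. Its maximum modulus is attained on the torus where $|u_i|=\rho_i$ for all $i$. Thus $|a|\le CR^\theta$ on $\eta\Omega$.

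If $u\in[-\eta,\eta]^k$ lies outside $\eta\Omega$, then $R^\theta|u^\kappa|>\eta^{|\kappa|}$. The linear growth of $\Psi$ and (5) give

$$
|\Psi(P(u))-Q(u)|\le C(1+R^\theta|u^\kappa|)\le CR^\theta|u^\kappa|.
$$

So $|a|\le CR^\theta$ throughout $[-\eta,\eta]^k$.

(d) The interiors of finitely many of these cubes cover the compact fiber $\pi^{-1}(\boldsymbol\delta_0)$. Since $\pi$ is proper and onto, their images cover a neighborhood of $\boldsymbol\delta_0$. Finitely many such neighborhoods cover $\boldsymbol\Delta$. Rescaling each cube to $I$ completes the proof. ■

**Proof of Theorem 1:** (i) Fix a map from Lemma 2, and write $R_t:=1+\|\mathbf X_t\|$. Let $a_t^*(u)$ be the population residual of $a(u,\mathbf X_t)$ on $\mathbf Z_t$. Lemma 2 gives

$$
|a(u,\mathbf X_t)-a(v,\mathbf X_t)|\le C\min\{R_t^{\theta_*},R_t^K\|u-v\|\}.
$$

Choose $\gamma\in(0,1)$ with $\theta_*+\gamma K\le p/2$. Then

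$$
|a_t^*(u)|\le CR_t^{\theta_*},\qquad|a_t^*(u)-a_t^*(v)|\le CR_t^{p/2}\|u-v\|^\gamma.\tag{7}
$$

The projection onto $\mathbf Z_t$ preserves these bounds because $E[R_t^{1+p/2}]<\infty$.

Put $V_n(u):=n^{-1/2}\sum_tU_ta_t^*(u)$. To prove tightness, take $q>2k/\gamma$ and define

$$
\|h\|_\star^q:=\int_I|h(u)|^q\,du+\int_I\int_I\frac{|h(u)-h(v)|^q}{\|u-v\|^{\gamma q}}\,du\,dv.
$$

By the fractional Sobolev embedding (Di Nezza, Palatucci, and Valdinoci (2012, theorem 8.2)), this norm dominates a multiple of the Hölder norm of order $\gamma-2k/q>0$. Its balls are therefore relatively compact in $C(I)$.

The norm $\|h\|_\star$ is also the $L^q$ norm of a linear image of $h$. For $q\ge2$, martingale differences $m_t$ with values in $L^q$ satisfy $E\|\sum_tm_t\|^2\le(q-1)\sum_tE\|m_t\|^2$ (Pinelis (1994)). Thus (7) gives

$$
E\|V_n\|_\star^2\le CE[U_t^2R_t^p]<\infty,\tag{8}
$$

and $V_n$ is tight in $C(I)$. Its finite-dimensional distributions converge by the central limit theorem for stationary ergodic martingale differences (Billingsley (1961)). Hence $V_n\Rightarrow V$ jointly over the finitely many maps, where $V$ is a continuous Gaussian process with covariance $E[U_t^2a_t^*(u)a_t^*(v)]$.

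Let $\mathbf a(u):=[a(u,\mathbf X_t)]_{t\le n}$. The ergodic theorem in $C(I)$ applies by the first bound in (7). Since $E[a_t^*(u)\mathbf Z_t]=\mathbf 0$ and $n^{-1/2}\sum_t\mathbf Z_tU_t=O_{\mathbb P}(1)$, it yields, uniformly in $u$,

$$
n^{-1/2}\mathbf a(u)'\mathbf{MU}=V_n(u)+o_{\mathbb P}(1),\qquad n^{-1}\mathbf a(u)'\mathbf{Ma}(u)=H(u)+o_{\mathbb P}(1),\tag{9}
$$

where $H(u):=E[a_t^*(u)^2]$. This function is continuous, and it is positive by Lemma 2(i), so it is bounded away from zero. Also, $\hat\sigma_n^2\to\sigma_*^2$ in probability.

By (3), $\mathbf M\boldsymbol\Psi(\pi(u))=u^\kappa\mathbf{Ma}(u)$ a.s. Points with $u^\kappa=0$ contribute zero to (1), and at all other points the monomial cancels. The continuous mapping theorem gives

$$
QLR_n\Rightarrow\max_\pi\ \sup_{u:\ \pi(u)\in\boldsymbol\Delta,\ u^\kappa\ne0}\frac{V(u)^2}{\sigma_*^2H(u)}<\infty.
$$

Finally, $u^\kappa\ne0$ exactly when $\pi(u)\notin\mathcal N$, and then $s_t(\pi(u))=\operatorname{sgn}(u^\kappa)a_t^*(u)/H(u)^{1/2}$. This identifies the limit.

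(ii) The least squares coefficients are $\sqrt n$-consistent, and $\max_{t\le n}\|\mathbf Z_t\|=o_{\mathbb P}(\sqrt n)$. Hence $\max_{t\le n}|\hat U_t-U_t|=o_{\mathbb P}(1)$. With B4($p$), this gives

$$
n^{-1}\sum_t|\hat U_t^2-U_t^2|R_t^p=o_{\mathbb P}(1).
$$

Given the data, the process $n^{-1/2}\sum_t\hat U_t\zeta_ta_t^*(\cdot)$ is Gaussian, and its covariance converges in probability to that of $V$. The conditional version of (8) holds with right side $Cn^{-1}\sum_t\hat U_t^2R_t^p$, which converges in probability to a finite constant. The conditional variance of $n^{-1/2}\sum_t\mathbf Z_t\hat U_t\zeta_t$ is $O_{\mathbb P}(1)$, so the analog of (9) holds too. The argument in (i) now gives the conditional convergence.

The supremum of a bounded separable Gaussian process has a continuous distribution, except possibly at the left endpoint of its support (Tsirel'son (1975)). For $\sup|\mathcal G|$ that endpoint is zero, because the centered continuous process $V$ lies in every sup-norm ball about zero with positive probability. If $E[U_t^2\mid\mathbf X_t]>0$ a.s., each $\mathcal G(\boldsymbol\delta)$ has positive variance, so there is no atom at zero. The limit law is therefore continuous, and the level is asymptotically exact.

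(iii) Only the tightness of $V_n$ used $p>2\theta_*$. The functions $(e,x)\mapsto e\{\alpha+x'\boldsymbol\beta+\lambda\Psi(x'\boldsymbol\delta)\}$ form a definable family, and hence a VC-subgraph class (Laskowski (1992)). The subclass $\{U_ta_t^*(u):u^\kappa\ne0\}$ is pointwise measurable and has the square-integrable envelope $C|U_t|R_t^{\theta_*}$. It is therefore Donsker (van der Vaart and Wellner (1996, theorems 2.5.2 and 2.6.7)). Since $u\mapsto U_ta_t^*(u)$ is continuous both pointwise and in $L^2$, and $\{u^\kappa\ne0\}$ is dense in $I$, tightness in $C(I)$ follows. ■

For the lower bounds we use a version of Fukumizu's (2003) criterion.

**Lemma A1:** *Given B1 and B2, let the data be IID, with $U_t\sim N(0,1)$ independent of $\mathbf X_t$. Suppose that $\boldsymbol\delta_j\in\boldsymbol\Delta$, that $r_j$ differs from $\Psi(\mathbf X_t'\boldsymbol\delta_j)$ by an affine function of $\mathbf X_t$, and that $\|r_j\|_2>0$. If $r_j/\|r_j\|_2\to0$ a.s., then $QLR_n\to\infty$ in probability.*

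**Proof of Lemma A1:** An $L^2$-bounded sequence that tends to zero a.s. tends to zero weakly. Its projection onto the finite-dimensional span of $\mathbf Z_t$ then tends to zero in norm. So $s_t(\boldsymbol\delta_j)$ is defined for large $j$ and tends to zero weakly.

For any $m$, we can therefore select $m$ of these scores whose correlation matrix is arbitrarily close to the identity. Restricting (1) to these points and applying the multivariate central limit theorem gives, for every $y>0$,

$$
\limsup_n\mathbb P(QLR_n\le y)\le\mathbb P(\chi_1^2\le y)^m.
$$

Now let $m\to\infty$. ■

**Proof of Theorem 2:** (i) By (2), there are polynomials $P=\sum_{j=1}^dp_jz^j\not\equiv0$ and $Q$, of degree at most $d$, such that $\varphi:=\Psi\circ P-Q$ has order $N$ with $2N/d>p$ and $N\ge2d$. By B2, $N$ is finite. Choose $\tau$ with $d\max(p,2)<\tau<2N$, and let

$$
\mathbb P(W_t>w)=w^{-\tau}\quad(w\ge1),\qquad\mathbf X_t:=(W_t,\ldots,W_t^d)'.
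$$

Then B1 and B4($p$) hold, and B3(i) follows from B2 by analytic continuation.

For $\boldsymbol\delta(\epsilon):=(p_1\epsilon,\ldots,p_d\epsilon^d)'$, we have

$$
\Psi(\mathbf X_t'\boldsymbol\delta(\epsilon))=Q(\epsilon W_t)+\varphi(\epsilon W_t),
$$

and $Q(\epsilon W_t)$ is affine in $\mathbf X_t$. For $0<\epsilon\le1$,

$$
E[\varphi(\epsilon W_t)^2]\ge\tau\epsilon^\tau\int_1^2\varphi(z)^2z^{-\tau-1}\,dz.
$$

The integral is positive because $\varphi$ is analytic and not identically zero. For each fixed $w$, on the other hand, $\varphi(\epsilon w)=O(\epsilon^N)=o(\epsilon^{\tau/2})$. Lemma A1 applies as $\epsilon\downarrow0$.

(ii) Choose $P$, $Q$, and $W_t$ in the same way, now allowing any value $P(0)=b$. Let $D_t$ be an independent Bernoulli$(1/2)$ variable, and put

$$
\mathbf X_t:=(1+|b|)D_t(1,W_t,\ldots,W_t^d)',\qquad\boldsymbol\delta(\epsilon):=\frac{(b,p_1\epsilon,\ldots,p_d\epsilon^d)'}{1+|b|}.
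$$

B1 and B4($p$) hold. By B2, $\boldsymbol\delta\in\mathcal N$ forces $\mathbf X_t'\boldsymbol\delta$ to be a multiple of $D_t$, so B3(ii) holds. The hidden unit at $\boldsymbol\delta(\epsilon)$ differs from $D_t\varphi(\epsilon W_t)$ by $(1-D_t)\Psi(0)+D_tQ(\epsilon W_t)$, which is affine in $\mathbf X_t$. Lemma A1 applies as before. ■

**Proof of Theorem 3:** Let $E_d:=\{b:N_d(b)>2d\}$. The existence of a pair $(P,Q)$ with contact above $2d$ is a first-order polynomial condition, with rational coefficients, on $(\Psi'(b),\ldots,\Psi^{(2d)}(b))$. By the Tarski–Seidenberg theorem, membership in $E_d$ is determined by the signs of finitely many polynomials in these derivatives, again with rational coefficients.

Each such polynomial is an analytic function of $b$, so it either vanishes identically or has zeros with no accumulation point. Away from these isolated zeros, membership in $E_d$ is locally constant. It therefore suffices to show that $E_d$ contains no open interval.

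Suppose that it does. Restricted analytic functions generate an o-minimal structure, in which definable choice holds and definable functions of one variable are piecewise $C^1$ (van den Dries and Miller (1996)). On a smaller open interval we can thus select polynomials $P(z,b)$ and $Q(z,b)$ of degree at most $d$ in $z$, with $C^1$ coefficients, such that $P(0,b)=b$, $P(\cdot,b)$ is nonconstant, and

$$
\varphi(z,b):=\Psi(P(z,b))-Q(z,b)
$$

has order above $2d$ in $z$.

By B2 these orders are finite. Let $N>2d$ be the least of them, attained at $b_0$. The coefficients of $\varphi$ of order below $N$ vanish identically in $b$, so $\partial_b\varphi=O(z^N)$. At $b_0$, $\partial_z\varphi$ has order exactly $N-1$, and $\partial_bP=1+O(z)$. The chain rule gives

$$
\partial_zQ\,\partial_bP-\partial_bQ\,\partial_zP=\partial_b\varphi\,\partial_zP-\partial_z\varphi\,\partial_bP.
$$

At $b_0$, the right side has order exactly $N-1$. The left side is a polynomial in $z$ of degree at most $2d-1$. Hence $N\le2d$, a contradiction. ■

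**Proof of Corollary 1:** We compute the contact exponents of $L$. Let $P$ and $Q$ have degree at most $d$, with $P$ nonconstant, and let $\varphi:=L\circ P-Q$ have order $N\ge1$. Since $L'=L(1-L)$,

$$
P'Q(1-Q)-Q'=\varphi'-P'(1-L\circ P-Q)\varphi.
$$

The right side has order exactly $N-1$, and the left side is a polynomial of degree at most $3d-1$. So $N\le3d$, and $\theta(b)\le3$ for every $b$. The tangent line at zero has contact three. Thus $\theta(0)=\bar\theta=3$.

Next, each $L^{(j)}(b)$ is a polynomial in $L(b)$ with integer coefficients. By the proof of Theorem 3, $L(E_d)$ is therefore a subset of $(0,1)$ defined by sign conditions on finitely many rational polynomials, and it contains no interval. Each of its elements is a root of a nonzero rational polynomial, and so is algebraic.

If $b\ne0$ is algebraic, then $e^{-b}$ is transcendental by the Hermite–Lindemann theorem, and so is $L(b)$. Hence $b\notin E_d$ for every $d$, and $\theta(b)=2$. Theorems 1 and 2 complete the proof. ■

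**Proof of Proposition 1:** By Theorem 3, choose $b$ so that $\Psi_1:=\cos(b+\cdot)$ satisfies (4). We construct real trigonometric polynomials $\Psi_j$ and integers $d_j$, with $d_1\ge2D$ and $d_{j+1}>jd_j$.

Given $\Psi_j$ and an integer $d$, let $T$ be $\Psi_j$ minus its Taylor polynomial of degree $d$ at zero, and put $\epsilon_d:=\sup_{|z|\le1}|T(z)|$. As $\Psi_j$ is entire, $\epsilon_d^{1/d}\to0$. Write $T(\arcsin w)=\sum_{i>d}g_iw^i$. Cauchy's estimate on $|w|\le1/2$ gives $|g_i|\le2^i\epsilon_d$. Define

$$
h(z):=\sum_{d<i<jd}g_i\sin^iz.
$$

Then $h=O(z^{d+1})$ and $T-h=O(z^{jd})$. On the strip $|\operatorname{Im}z|\le1$ we have $|\sin z|<2$, so $|h|\le4^{jd}\epsilon_d$. Take $d=d_j$ large enough to satisfy the growth requirement and to make this bound at most $2^{-j}$. Set $\Psi_{j+1}:=\Psi_j-h$.

The sequence converges uniformly on the strip. Its limit $\Psi$ is analytic on $\mathbb R$, and $\Psi$ and all its derivatives are bounded there. It has the same derivatives at zero as $\Psi_1$ through order $2D$. So it is nonconstant and satisfies B2 and the first $D$ conditions in (4).

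The Taylor coefficients of $\Psi$ vanish at every order strictly between $d_j$ and $jd_j$, because later corrections begin above order $jd_j$. Taking $P(z)=z$, and for $Q$ the Taylor polynomial of degree $d_j$, gives $N_{d_j}(0)\ge jd_j$. Hence $\theta(0)=\infty$. ■

**Proof of Proposition 2:** Choose $\tau>\max(p,2)$ and an integer $N>\tau$. Let $\mathbb P(W_t>w)=w^{-\tau}$ for $w\ge1$. Let $A_t:=F_t-N\log W_t$, where $F_t$ is independent of $W_t$ and uniform on $[0,1]$. Put

$$
\mathbf X_t:=\big(A_t,\ W_t,\ \Psi(A_t),\ \Psi'(A_t)W_t,\ \ldots,\ \Psi^{(N-1)}(A_t)W_t^{N-1}\big)'.
$$

Since $|\Psi^{(j)}(z)|\le C_je^z$, all regressors after the first two are bounded, and B4($p$) holds. The pair $(A_t,W_t)$ has a density, so comparing powers of $W_t$ shows that the regressors and the constant are linearly independent. Thus B1 holds.

At $\boldsymbol\delta=(1,\epsilon,0,\ldots,0)'$ with $0<\epsilon\le1$, the hidden unit differs by an affine function from

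$$
r_\epsilon:=\Psi(A_t+\epsilon W_t)-\sum_{j<N}\Psi^{(j)}(A_t)\frac{(\epsilon W_t)^j}{j!}.
$$

Pointwise, $r_\epsilon=O(\epsilon^N)$. The sum is bounded in absolute value by $C/W_t$. On the event $W_t\ge\epsilon^{-2}$ we have $A_t+\epsilon W_t\ge W_t^{1/2}-N\log W_t$, so $r_\epsilon\ge1/2$ there when $\epsilon$ is small. Hence $\|r_\epsilon\|_2\ge\epsilon^\tau/2$. As $N>\tau$, Lemma A1 applies. ■
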